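\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\good}{\mathcal{E}}
\newcommand{\lb}{\mathrm{lb}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title[The Schm\"udgen-type hierarchy on the simplex]{The worst-case error of the Schm\"udgen-type hierarchy on the simplex in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Schm\"udgen-type sum-of-squares hierarchy for minimizing a polynomial of degree $d$ over the $n$-dimensional standard simplex. Slot proved that its error at level $r$ is $O(1/r^2)$, and the rate $O(1/r^4)$ has recently been announced, with unspecified dependence on $n$. We determine the worst-case relative error as a function of $n$ and $r$ together. For fixed $d\ge2$ and all $n\ge5$, it is $\min\{1/r,\,n^3/r^4\}$ up to a factor $O(\log^7 r)$. The upper bound depends polynomially on $d$, and the lower bound holds already for quadratic objectives. The proof replaces the linear operators of the kernel method by a rounding procedure that matches moments up to order three.
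\end{abstract}

\maketitle

\section{Introduction}
Let
\[
\Delta^n=\{x\in\R^n: x_i\ge0\ \ (1\le i\le n+1)\},\qquad x_{n+1}:=1-x_1-\dots-x_n,
\]
be the standard simplex, and let $f$ be a polynomial of degree at most $d$. We are interested in the minimum $f_{\min}$ of $f$ on $\Delta^n$. Computing it is NP-hard already for $d=2$, since the stability number of a graph can be expressed in this way~\cite{MS}. In such applications $n$ is large, so an error bound for a relaxation should be explicit in $n$.

\subsection{The Schm\"udgen-type hierarchy}
Write $x_J=\prod_{i\in J}x_i$. The truncated preordering of the simplex is
\[
\T_{2r}=\Big\{\sum_{J\subseteq[n+1]}\sigma_Jx_J:\ \sigma_J\text{ is a sum of squares},\ \deg(\sigma_Jx_J)\le2r\Big\}.
\]
Following Lasserre~\cite{Las}, it yields the semidefinite lower bounds
\[
\lb(f)_r=\sup\{\lambda\in\R: f-\lambda\in\T_{2r}\}\le f_{\min}.
\]
The subject of this paper is their worst-case relative error
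\[
\err(n,d,r)=\sup\{f_{\min}-\lb(f)_r:\ \deg f\le d,\ f_{\max}-f_{\min}\le1\},
\]
where $f_{\max}$ is the maximum of $f$ on $\Delta^n$.

\subsection{Related work}
\subsubsection{Convergence rates}
Effective versions of P\'olya's theorem give $\err(n,d,r)=O_d(1/r)$ uniformly in $n$ \cite{BdK,dKLP,KdK}. The constant in \cite{dKLP} is superexponential in $d$. Using the Christoffel-Darboux kernel, Slot \cite[Theorem~4]{Slot} proved that
\begin{equation}\label{EQ:slot}
\err(n,d,r)\le C_\Delta(n,d)/r^2\qquad(r\ge2nd^{3/2}),
\end{equation}
with $C_\Delta(n,d)=O_d(n^{d+2})$. The bound of Fang and Fawzi \cite{FF} for the sphere gives $O_d(n^2/r^2)$ after the substitution $x_i=z_i^2$.

The best known dependence on $r$ is in the announcement of Blomenhofer et al.\ \cite[Theorem~2.19]{BGH}, which comes with Lean certificates. It gives the rate $O(1/r^4)$, even for Putinar-type certificates, for a class of constraints that includes the simplex. The dependence of the constant on $n$ is not specified.

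\subsubsection{Obstructions}
The authors of \cite{BGH} also show that the exponent $4$ is optimal on the hypercube of a fixed dimension $n\ge4$. Their example is a nonnegative quartic form that is not a sum of squares. For levels below the dimension, the standard source of obstructions is the 3XOR gap of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch}, which Harrow, Natarajan and Wu \cite{HNW} transferred to continuous problems. We know of no earlier result that identifies the dependence on $n$ for $r\gg n$.

\subsection{Our contributions}
Our two main results determine the error jointly in $n$ and $r$.

\begin{theorem}\label{THM:upper}
There is an absolute constant $C$ such that for all $n\ge1$, $d\ge2$ and $r\ge54d^4$,
\[
\err(n,d,r)\le\min\Big\{\frac{54d^4}{r},\ C\,d^{20}\,\frac{n^3\log^7r}{r^4}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{THM:lower}
There is an absolute constant $c>0$ such that for all $n\ge5$ and $r\ge1$,
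\[
\err(n,2,r)\ge c\min\Big\{\frac1r,\ \frac{n^3}{r^4}\Big\}.
\]
\end{theorem}

The main novelty is the term $n^3/r^4$ in both statements. Fix $d\ge2$. Up to level $r\approx n$, the hierarchy is in the worst case no better than P\'olya's linear programming bound. From there on, its error falls with the fourth power of $r$. Equivalently, the level needed for relative error $\epsilon$ is
\[
\min\{\epsilon^{-1},\ n^{3/4}\epsilon^{-1/4}\},
\]
up to a power of $\log(1/\epsilon)$. Table~\ref{TAB:overview} compares this with earlier results.

It also follows that for large $n$, the best possible constant in \eqref{EQ:slot} lies between $\Omega_d(n)$ and $O_d(n\log^{7/3}n)$. For the lower estimate, take $r=\lceil2nd^{3/2}\rceil$ in Theorem~\ref{THM:lower}. For the upper estimate, use the second bound of Theorem~\ref{THM:upper} if $r\ge n^2$, and otherwise the geometric mean of the two bounds with weights $2/3$ and $1/3$.

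When $n$ is fixed and $r\to\infty$, the rate in \cite{BGH} is smaller than ours by the logarithmic factor. Theorem~\ref{THM:lower} shows that no bound can improve on ours by more than this factor, for any $n\ge5$ and fixed $d$.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.2}\small
\begin{tabular}{lll}
\textbf{error on $\Delta^n$} & \textbf{constant depends on} & \textbf{reference}\\ \hline
$O(1/r)$ & $d$ & \cite{BdK,dKLP,KdK}\\
$O(n^{d+2}/r^2)$ & $d$ & \cite{Slot}\\
$O(n^2/r^2)$ & $d$ & via \cite{FF}\\
$O(1/r^4)$ & $n$ and $f$ & \cite{BGH}\\
$O(\min\{1/r,\ n^3\log^7(r)/r^4\})$ & $d$, polynomially & Theorem~\ref{THM:upper}\\
$\Omega(\min\{1/r,\ n^3/r^4\})$ & nothing & Theorem~\ref{THM:lower}\\ \hline
\end{tabular}
\medskip
\caption{Bounds on the error of the Schm\"udgen-type hierarchy.}
\label{TAB:overview}
\end{table}

\subsection{Outline of the proof technique}
Theorem~\ref{THM:upper} is proved through an intermediate cone, introduced for copositive programming by Pe\~na, Vera and Zuluaga \cite{PVZ}. Let $\K_M$ consist of the polynomials
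\begin{equation}\label{EQ:cone}
\sum_{\alpha\in\mathbb N^{n+1},\,|\alpha|=M}\binom M\alpha x^\alpha\sigma_\alpha(x).
\end{equation}
Here each $\sigma_\alpha$ is a quadratic form in $x_1,\dots,x_{n+1}$ that is the sum of a positive semidefinite form and a form with nonnegative coefficients.

\begin{proposition}\label{PROP:round}
Let $d\ge2$ and $M\ge108d^4$. If $\deg f\le d$ and $0\le f\le1$ on $\Delta^n$, then
\[
f+Cd^{20}\,\frac{n\log^5M}{M^2}\in\K_M,
\]
where $C$ is an absolute constant.
\end{proposition}

\begin{proposition}\label{PROP:reduce}
Let $4\le r\le M$. If $p\in\K_M$, $\deg p\le r$ and $p\le2$ on $\Delta^n$, then
\[
p+M^{16n}e^{-r^2/(16M)}\in\T_{2r}.
\]
\end{proposition}

We combine these with $M\approx r^2/(n\log r)$. Most of the work is in Proposition~\ref{PROP:round}. By duality, we must bound $L(f)$ from below for a linear functional $L$ that is nonnegative on $\K_M$. Such a functional defines a finite exchangeable sequence, as studied in \cite{DF}. After conditioning on part of this sequence, $L$ is concentrated near a point of the orthant. We construct a random displacement of that point with three properties.
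\begin{enumerate}
\item[(P1)] Its moments up to order three are those of the conditioned functional, apart from a small diagonal term in the covariance.
\item[(P2)] The displaced point almost always stays in the orthant.
\item[(P3)] The fourth-order Taylor remainder of $f$ along it is about $n/M^2$ on average.
\end{enumerate}
Conditioning and Gaussian sampling are standard rounding tools \cite{BRS,BKS}. The idea that nonnegativity can be certified up to terms of order four goes back to Fefferman and Phong \cite{FP}. The difficulty here is to match third moments while keeping (P3). The displacement can have $\ell_1$-norm about $\sqrt{n/M}$, so the obvious bound on the remainder is $n^2/M^2$. We save a factor $n$ by showing that, in suitable coordinates, the fourth derivative of $f$ has small Hilbert-Schmidt norm.

For Theorem~\ref{THM:lower}, we place a 3XOR instance in a neighbourhood of a vertex of size about $(n/r)^2$. There, a certificate of degree $r$ is very close to one of degree proportional to $n$.

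\subsection*{Organization}
Section~\ref{SEC:prelim} collects preliminaries. Section~\ref{SEC:construct} constructs the random displacement, and Section~\ref{SEC:analysis} uses it to prove Proposition~\ref{PROP:round} and Theorem~\ref{THM:upper}. Theorem~\ref{THM:lower} is proved in Section~\ref{SEC:lower}, and Proposition~\ref{PROP:reduce} in Appendix~\ref{APP:reduce}.

\section{Preliminaries}\label{SEC:prelim}
\subsection{Notations}
Except in Section~\ref{SEC:lower}, we regard $\Delta=\Delta^n$ as the set of probability vectors in $\R^{n+1}$ and identify polynomials that agree on it. A polynomial of degree at most $d$ is then represented by a unique form of degree $d$. Derivatives, and values outside $\Delta$, refer to this form. In particular, if $f\ge0$ on $\Delta$, then $f\ge0$ on the nonnegative orthant. We always assume $d\ge2$.

We write $\|p\|_\Delta$ for the supremum norm on $\Delta$, and $\|Z\|_q$ for the $L^q$-norm of a random variable. The Euclidean and $\ell_1$-norms of a vector are $|h|$ and $|h|_1$. The projection onto the coordinates in $S$ is $\Pi_S$, and $\Sym$ averages a tensor over all permutations of its factors. The letter $C$ denotes absolute constants, which may change from line to line.

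\subsection{The simplex and the sphere}
For $z$ in the unit sphere $\Sph^n\subseteq\R^{n+1}$, put $z^2=(z_1^2,\dots,z_{n+1}^2)\in\Delta$. The following correspondence is well known.

\begin{lemma}\label{LEM:lift}
We have $p\in\T_{2r}$ if and only if $p(z^2)$ agrees on $\Sph^n$ with a sum of squares of polynomials of degree at most $2r$.
\end{lemma}
\begin{proof}
A term $x_Js(x)^2$ becomes $(z_Js(z^2))^2$. Conversely, a polynomial of degree at most $2r$ can be written as $\sum_Jz_Js_J(z^2)$ with $|J|+2\deg s_J\le2r$. The average of its square over all sign changes of the $z_i$ is $\sum_Jx_Js_J(x)^2$, where $x=z^2$.
\end{proof}

\subsection{Bernstein operators}
Let $p$ be a form of degree at most $d$, and let $x\in\Delta$. Markov's inequality on the segment $[x,e_i]$ gives $|Dp(x)[e_i-x]|\le2d^2\|p\|_\Delta$. Together with Euler's identity, this gives $\|\partial_ip\|_\Delta\le3d^2\|p\|_\Delta$. By iteration and homogeneity,
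\begin{equation}\label{EQ:markov}
|D^kp(y)[h_1,\dots,h_k]|\le(3d^2)^k\max\{1,|y|_1\}^d\,\|p\|_\Delta\prod_{j=1}^k|h_j|_1\qquad(y\ge0).
\end{equation}

Let $\E_x$ denote expectation when $I_1,I_2,\ldots\in[n+1]$ are independent with law $x\in\Delta$, and let $Y=\frac1m\sum_{s\le m}e_{I_s}$. For $S\subseteq[n+1]$, define
\[
B_{m,S}\,p(x)=\E_x\,p\big(x+\Pi_S(Y-x)\big).
\]
The moments of $Y$ of order $k$ are polynomials in $x$ of degree at most $k$, so $B_{m,S}\,p$ has degree at most $d$. For $S=[n+1]$ we obtain the Bernstein operator
\[
B_mp=\sum_{|\alpha|=m}p(\alpha/m)\binom m\alpha x^\alpha .
\]
For that operator, estimates that are polynomial in $d$ and independent of $n$ are implicit in the work of Zhandry \cite{Zha}. We need a version for general $S$.

\begin{lemma}\label{LEM:bernstein}
If $\deg p\le d$ and $m\ge d^2$, then
\[
|B_{m,S}\,p(x)-p(x)|\le\frac{54d^4}{m}\,\|p\|_\Delta\,|\Pi_Sx|_1\qquad(x\in\Delta).
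\]
\end{lemma}
\begin{proof}
Put $\delta_s=\frac1m\Pi_S(e_{I_s}-x)$ and $Z_k=x+\sum_{s\le k}\delta_s$. Then $Z_k\ge0$ for $k\le m$. The $\delta_s$ are independent and centered, with $\E_x|\delta_s|_1^2\le4|\Pi_Sx|_1/m^2$. By Hoeffding's lemma,
\[
\E_x\max\{1,|Z_{k-1}|_1+1/m\}^d\le1+e^{d/m}\,\E_xe^{d(|Z_{k-1}|_1-1)}\le1+e^{1/2+1/8}\le3 .
\]
Expand $p(Z_k)$ to first order at $Z_{k-1}$ and bound the remainder by \eqref{EQ:markov}. This gives
\[
|\E_xp(Z_k)-\E_xp(Z_{k-1})|\le\tfrac12\cdot9d^4\cdot3\cdot\|p\|_\Delta\cdot4|\Pi_Sx|_1/m^2.
\]
Now sum over $1\le k\le m$.
\end{proof}

\begin{lemma}\label{LEM:polya}
Let $\deg p\le d$ and $m\ge108d^4$.
\begin{enumerate}
\item[(a)] We have $\|p\|_\Delta\le2\max_{|\alpha|=m}|p(\alpha/m)|$.
\item[(b)] The polynomials $2\|p\|_\Delta\pm p$ are nonnegative combinations of monomials of degree $m$.
\item[(c)] If $p\ge0$ on $\Delta$, then so is $p+108d^4\|p\|_\Delta/m$ such a combination.
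\end{enumerate}
\end{lemma}
\begin{proof}
On polynomials of degree at most $d$, we have $\|B_m-\mathrm{Id}\|\le54d^4/m\le1/2$. Hence $\|B_m^{-1}\|\le2$ and $\|B_m^{-1}-\mathrm{Id}\|\le108d^4/m$. Part (a) follows from $\|p\|_\Delta\le2\|B_mp\|_\Delta$. The polynomials in (b) and (c) are images under $B_m$ of polynomials that are nonnegative on $\Delta$.
\end{proof}

\section{Construction of the random displacement}\label{SEC:construct}
Let $f$ and $M$ be as in Proposition~\ref{PROP:round}. Let $L$ be a linear functional on the polynomials of degree at most $M+2$ that is nonnegative on $\K_M$ and has $L(1)=1$. Set
\[
N=\lfloor M/7\rfloor,\qquad\ell=2\lceil54d^4\log N\rceil,\qquad K=C_0\,d^2\ell^3\log^2N .
\]
The absolute constant $C_0\ge1$ is chosen in the proof of Lemma~\ref{LEM:match}, and no constant $C$ in this section depends on it. Throughout the section we assume that
\begin{equation}\label{EQ:Nlarge}
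N\ge3d(n+1)K .
\end{equation}

\subsection{Sampling from the functional}
The numbers $L(x_{i_1}\cdots x_{i_{6N}})$ are nonnegative and sum to $1$. They are therefore the law of an exchangeable sequence $I_1,\dots,I_{6N}\in[n+1]$. Split this sequence into six consecutive batches of length $N$. Let $Y_j\in\Delta$ be the empirical distribution of batch $j$, let $\F_j$ be the $\sigma$-algebra generated by the first $j$ batches, and write $\E_j=\E[\,\cdot\mid\F_j]$. For $0\le j\le6$, define the random functional
\[
L_j(p)=\frac{L(x_{I_1}\cdots x_{I_{jN}}\,p)}{L(x_{I_1}\cdots x_{I_{jN}})} .
\]
It is nonnegative on squares of affine functions and on monomials of degree $N$. If $\deg p\le d$, Lemma~\ref{LEM:polya} gives
\begin{equation}\label{EQ:firstorder}
|L_j(p)|\le2\|p\|_\Delta,\qquad L_j(p)\ge-\frac{108d^4}{N}\|p\|_\Delta\quad\text{if }p\ge0\text{ on }\Delta .
\end{equation}

Let $j<k\le6$, and let $p$ be a polynomial of degree at most $N$ whose coefficients depend on the first $k$ batches. Then
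\begin{equation}\label{EQ:tower}
\E_j\,L_k(p)=L_j(\E_xp),
\end{equation}
where $\E_x$ resamples batches $j+1,\dots,k$ independently from $x$. This follows by writing both sides as sums over the values of these batches. Values of probability zero contribute nothing. Indeed, if $L(x^\alpha)=0$, then $L(x^\alpha\,\cdot\,)$ vanishes on all monomials of degree $N$, hence on $p$.

The first batch determines our coordinates. Put
\[
k_i=NY_{1,i},\qquad\Lambda=\{i:k_i\ge K\},\qquad S=[n+1]\setminus\Lambda .
\]
For $y\in\R^{n+1}$ and $h\in\R^\Lambda\subseteq\R^{n+1}$, write
\[
\bar y=(Ny_i/\sqrt{k_i})_{i\in\Lambda},\qquad Wh=(\sqrt{k_i}\,h_i/N)_{i\in\Lambda},
\]
so that $W\bar y=\Pi_\Lambda y$. Let $\mu_j=L_j(\bar x)$. By \eqref{EQ:tower}, $\mu_j=\E_j\bar Y_k$ for $k>j$. We define
\[
u=\bar x-\mu_2,\qquad u_k=\bar Y_k-\mu_2\ \ (k\ge3),\qquad b=\mu_3-\mu_2,\qquad v_k=\bar Y_k-\mu_3\ \ (k\ge4).
\]
Thus $u$ is a vector of affine functions of $x$, while $u_k$, $b$ and $v_k$ are random vectors. Finally, conditionally on all batches, let $w$ be a centered Gaussian vector whose covariance is the positive semidefinite matrix
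\[
L_4\big((\bar x-\mu_3)^{\otimes2}\big)=\E_4[v_5\otimes v_6].
\]

By \eqref{EQ:tower} with $j=3$ and $k=4$,
\[
\E_3[w\otimes w]=L_3\big((\bar x-\mu_3)^{\otimes2}\big),\qquad\E_3[w\otimes w\otimes v_4]=L_3\big((\bar x-\mu_3)^{\otimes3}\big).
\]
In particular, $\kappa:=\E_2[w\otimes w\otimes v_4]$ is a \emph{symmetric} tensor. Expanding $u=b+(\bar x-\mu_3)$ under $L_2=\E_2L_3$, we find that $L_2(u)=0$ and
\begin{equation}\label{EQ:moments}
\begin{aligned}
L_2(u^{\otimes2})&=\E_2[b\otimes b+w\otimes w],\\
L_2(u^{\otimes3})&=\E_2[b^{\otimes3}]+3\Sym\E_2[b\otimes w\otimes w]+\kappa .
\end{aligned}
\end{equation}

\subsection{Concentration}
Let $\Omega$ be the event that
\[
|NY_{j,i}-k_i|\le\tfrac12\max\{k_i,K\}\qquad(i\in[n+1],\ 2\le j\le6).
\]
For a random vector $h\in\R^\Lambda$ and $j\in\{1,2\}$, let $[h]_j$ be the supremum of $\|\langle\theta,h\rangle\|_{4\ell}$ over all $\F_j$-measurable vectors $\theta$ with $|\theta|\le1$. Note that $[h]_1\le[h]_2$.

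\begin{lemma}\label{LEM:conc}
We have $\Prob(\Omega^c)\le e^{-K/64}$ and
\[
[u_k]_1,\ [b]_1,\ [v_k]_2\le12\sqrt\ell,\qquad[w]_2\le24\ell,\qquad\E|u_k|^2\le Cn .
\]
\end{lemma}
\begin{proof}
Swapping the $s$-th terms of two batches, for any set of positions $s$, preserves the law of the sequence. We may therefore insert independent random signs in any sum of termwise differences between two batches.

Apply this to $k'=NY_{j,i}$ and $k_i$, whose sum is invariant under the swaps. By Hoeffding's inequality, $16(k'-k_i)^2\le K(k'+k_i)$ except with probability $2e^{-K/32}$. This inequality implies $|k'-k_i|\le\frac12\max\{k_i,K\}$. Hence $\Prob(\Omega^c)\le10(n+1)e^{-K/32}\le e^{-K/64}$.

Now let $j\in\{1,2\}$ and $k>j+1$, and let $\theta$ be $\F_j$-measurable with $|\theta|\le1$. Put $\psi(i)=\theta_i/\sqrt{k_i}$ for $i\in\Lambda$, and $\psi(i)=0$ otherwise. Then $\langle\theta,\bar Y_k-\bar Y_{j+1}\rangle$ is the sum of the $N$ termwise differences of $\psi$ between batches $k$ and $j+1$. The sum of their squares is at most
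\[
2\sum_{i\in\Lambda}\theta_i^2\,N(Y_{k,i}+Y_{j+1,i})/k_i,
\]
which is at most $6$ on $\Omega$ and at most $4N$ everywhere. For $2\le q\le4\ell$, Khintchine's inequality gives
\[
\|\langle\theta,\bar Y_k-\bar Y_{j+1}\rangle\|_q\le\sqrt q\,\big(\sqrt6+2\sqrt N\,e^{-K/(256\ell)}\big)\le3\sqrt q .
\]
Since $\bar Y_k-\mu_{j+1}=(\bar Y_k-\bar Y_{j+1})-\E_{j+1}(\bar Y_k-\bar Y_{j+1})$, we obtain $\|\langle\theta,\bar Y_k-\mu_{j+1}\rangle\|_q\le6\sqrt q$. The claims on $u_k$ and $v_k$ follow with $q=4\ell$ and $q=2$. The claim on $b$ follows from $b=\E_3u_4$.

Finally, for $\F_2$-measurable $\theta$, the variable $\langle\theta,w\rangle$ is conditionally Gaussian with variance $\E_4[\langle\theta,v_5\rangle\langle\theta,v_6\rangle]$. This variance has $L^{2\ell}$-norm at most $144\ell$, and a standard Gaussian has $L^{4\ell}$-norm at most $2\sqrt\ell$. Hence $[w]_2\le24\ell$.
\end{proof}

Let $\good\in\F_2$ be the event that
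\[
\Prob(\Omega\mid\F_2)\ge1/2\qquad\text{and}\qquad\E_2[v_4\otimes v_4]\preceq400\ell\cdot\mathrm{Id} .
\]
Taking for $\theta$ a top eigenvector, we see that the largest eigenvalue of $\E_2[v_4\otimes v_4]$ has $L^{2\ell}$-norm at most $144\ell$. Therefore
\begin{equation}\label{EQ:goodprob}
\Prob(\good^c)\le2e^{-K/64}+e^{-2\ell}\le e^{-\ell}\le N^{-108d^4}.
\end{equation}
The point that we will displace is
\[
a=\Pi_SY_2+W\mu_2=\Pi_SY_2+\Pi_\Lambda\E_2Y_3 .
\]
On $\Omega$ we have $|\Pi_SY_2|_1\le3(n+1)K/(2N)$, and $Y_{3,i}\ge k_i/(2N)$ for $i\in\Lambda$. With \eqref{EQ:Nlarge}, it follows that on $\good$,
\begin{equation}\label{EQ:base}
|\Pi_SY_2|_1\le\frac1{2d},\qquad a_i\ge\frac{k_i}{4N}\quad(i\in\Lambda).
\end{equation}

\subsection{The fourth derivative}
For $h_1,\dots,h_4\in\R^\Lambda$, put
\[
R(h_1,\dots,h_4)=\max_{y\in\Delta}\big|D^4f(y)[Wh_1,\dots,Wh_4]\big|,
\]
and write $R(h)=R(h,h,h,h)$. By homogeneity, the maximum over all $y\ge0$ with $|y|_1\le1+1/d$ is at most $e$ times larger. The next lemma bounds this quartic quantity by a \emph{second} moment, which is where the factor $n$ is saved.

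\begin{lemma}\label{LEM:quartic}
Let $h_1,\dots,h_4\in\R^\Lambda$ be random vectors, not necessarily independent. Suppose that $[h_t]_1\le50\ell$ and $\E|h_t|^2\le s$ for each $t$, where $s\ge1/N$. Then
\[
\E R(h_1,\dots,h_4)\le Cd^8\ell^2s/N^2 .
\]
\end{lemma}
\begin{proof}
Put $A=50\ell\le N$ and $\tilde h_t=h_t/|h_t|^{1/2}$, with $0/0=0$. Let $(h'_1,\dots,h'_4)$ be a conditionally independent copy of $(h_1,\dots,h_4)$ given $\F_1$. Conditioning on $h'_t$ gives
\[
\E\big\langle h_t,h'_t/|h'_t|\big\rangle^{4\ell}\le\E\max_{|\theta|\le1}\E_1\langle h_t,\theta\rangle^{4\ell}\le A^{4\ell}.
\]
Since $\langle\tilde h_t,\tilde h'_t\rangle^2=\langle h_t,h'_t/|h'_t|\rangle\,\langle h_t/|h_t|,h'_t\rangle$, the Cauchy-Schwarz inequality yields $\|\langle\tilde h_t,\tilde h'_t\rangle\|_{4\ell}\le A$.

Fix $y\in\Delta$, and consider the $\F_1$-measurable tensor $F_y=D^4f(y)[W\cdot,W\cdot,W\cdot,W\cdot]$. By \eqref{EQ:markov} and $\sum_ik_i=N$, its Hilbert-Schmidt norm is at most $\phi:=81d^8/N^2$. Let $H=\tilde h_1\otimes\dots\otimes\tilde h_4$. Then
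\[
\E_1\langle F_y,H\rangle^\ell=\big\langle F_y^{\otimes\ell},\E_1H^{\otimes\ell}\big\rangle\le\phi^\ell\,\big|\E_1H^{\otimes\ell}\big|=\phi^\ell\Big(\E_1\prod_{t=1}^4\langle\tilde h_t,\tilde h'_t\rangle^\ell\Big)^{1/2}.
\]
As $\ell$ is even, the inequalities of Jensen and H\"older give $\|\langle F_y,H\rangle\|_\ell\le\phi A^2$. By Lemma~\ref{LEM:polya}(a), the quantity $\Theta=\max_{y\in\Delta}|\langle F_y,H\rangle|$ is at most twice the maximum over a fixed grid of at most $(n+1)^{108d^4}\le e^\ell$ points. Hence $\|\Theta\|_\ell\le2e\phi A^2$.

Now $R(h_1,\dots,h_4)=\Theta Z$ with $Z=\prod_t|h_t|^{1/2}$. We have $\|Z\|_1\le s$ and $\|Z\|_2\le(n+1)A^2\le N^4s$. By interpolation,
\[
\|Z\|_{\ell/(\ell-1)}\le\|Z\|_1^{1-2/\ell}\|Z\|_2^{2/\ell}\le N^{8/\ell}s\le es .
\]
H\"older's inequality completes the proof.
\end{proof}

\subsection{Matching three moments}
Consider the $\F_2$-measurable matrix
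\[
\Gamma=L_2(u^{\otimes2})+\diag(K/k_i)_{i\in\Lambda} .
\]
The added diagonal entries lie in $[1/N,1]$. They are what allows us to stay in the orthant.

\begin{lemma}\label{LEM:match}
If $C_0$ is large enough, there is a random vector $X\in\R^\Lambda$, equal to zero outside $\good$, with the following properties.
\begin{enumerate}
\item[(P1)] On $\good$, we have $\E_2X=0$, $\E_2X^{\otimes2}=\Gamma$ and $\E_2X^{\otimes3}=L_2(u^{\otimes3})$.
\item[(P2)] The variable $\zeta=\max_{i\in\Lambda}|X_i|/\sqrt{k_i}$ satisfies $\|\zeta\|_{4\ell}\le1/(4ed)$.
\item[(P3)] We have $\E R(X)\le Cd^8\ell^3(\log N)^2\,n/N^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
All vectors constructed below are set to zero outside $\good$, and statements involving $\E_2$ are meant on $\good$. A ratio $h_i/\sqrt{k_i}$ is read as zero when $i\notin\Lambda$.

\emph{Step 1: spectral projections.} Let $J=\lceil\log_4N\rceil$, and let $P_0$ be the identity on $\R^\Lambda$. For $j\ge1$, let $P_j$ be the spectral projection of $\Gamma$ for the eigenvalues smaller than $4^{-j}$. Then $P_J=0$. Put $Q_j=P_j-P_{j+1}$. We claim that for all $j\ge0$ and $i\in\Lambda$,
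\begin{equation}\label{EQ:proj}
|P_je_i|\le2^{-j}\sqrt{k_i/K},\qquad\E\tr(P_j\Gamma)\le Cn4^{-j}.
\end{equation}
For $j\ge1$, the first bound follows from $P_j\preceq4^{-j}\Gamma^{-1}\preceq4^{-j}\diag(k_i/K)$, and the second is immediate. For $j=0$, use $k_i\ge K$, the identity $L_2(u^{\otimes2})=\E_2[u_3\otimes u_4]$ and Lemma~\ref{LEM:conc}.

\emph{Step 2: splitting the third moment.} We have $\kappa=\sum_{j<J}(P_j^{\otimes3}-P_{j+1}^{\otimes3})\kappa$, and
\[
P_j^{\otimes3}-P_{j+1}^{\otimes3}=P_j\otimes P_j\otimes Q_j+P_j\otimes Q_j\otimes P_{j+1}+Q_j\otimes P_{j+1}\otimes P_{j+1}.
\]
Since $\kappa$ is symmetric, after applying $\Sym$ we may move $Q_j$ to the last position in each term. By \eqref{EQ:moments}, the tensor $L_2(u^{\otimes3})$ is thus a sum of $T=3J+2$ terms of the form
\[
\lambda\,\Sym\E_2[h_1\otimes h_2\otimes h_3].
\]
We assign a scale to each term. The triples $(b,b,b)$ and $(b,w,w)$, with $\lambda=1$ and $\lambda=3$, have scale $0$. For each $0\le j<J$ there are three further triples of scale $j$, namely
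\[
(Pw,\ P'w,\ Q_jv_4/\lambda),\qquad\lambda=40\cdot2^j\sqrt\ell,
\]
where $(P,P')$ is $(P_j,P_j)$, $(P_j,P_{j+1})$ or $(P_{j+1},P_{j+1})$.

Every vector $h$ in a triple of scale $j$ satisfies, for each coordinate $i$,
\begin{equation}\label{EQ:scale}
\E_2h^{\otimes2}\preceq P_j\Gamma,\qquad[h]_1\le24\ell,\qquad\big\|h_i/\sqrt{k_i}\big\|_{4\ell}\le24\ell\,2^{-j}/\sqrt K .
\end{equation}
For $b$ and the projections of $w$, the first bound follows from \eqref{EQ:moments}. For $Q_jv_4/\lambda$, the definition of $\good$ gives $\E_2h^{\otimes2}\preceq4^{-j-1}Q_j\preceq Q_j\Gamma$. The other two bounds follow from Lemma~\ref{LEM:conc} and \eqref{EQ:proj}. Here we use that the projections are $\F_2$-measurable, and that they act only on $w$ and $v_4$, for which $[\,\cdot\,]_2$ is controlled.

\emph{Step 3: realizing one term.} Fix a term of scale $j$. With fresh independent uniform signs $\varepsilon_1,\varepsilon_2,\varepsilon_3$, put
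\[
U=\varepsilon_1\varepsilon_2\varepsilon_3\,(\varepsilon_1h_1+\varepsilon_2h_2+\varepsilon_3h_3)/\sqrt3 .
\]
Then $U$ satisfies \eqref{EQ:scale} with $50$ in place of $24$, and
\[
\E_2U^{\otimes3}=\tfrac2{\sqrt3}\Sym\E_2[h_1\otimes h_2\otimes h_3].
\]
Let $\beta=\sqrt3\,T\lambda\le CJ2^j\sqrt\ell$. Let $\xi$ be an independent centered variable supported on the two roots of $\xi^2=\beta\xi+1$. Then $\E\xi^2=1$, $\E\xi^3=\beta$, $\E\xi^4=1+\beta^2$ and $|\xi|\le1+\beta$. By \eqref{EQ:proj}, Lemma~\ref{LEM:quartic} applies to $U$ with $s=Cn4^{-j}$. The powers of $2^j$ cancel, and we obtain
\begin{equation}\label{EQ:piece}
\big\|\xi U_i/\sqrt{k_i}\big\|_{4\ell}\le CJ\ell^{3/2}/\sqrt K,\qquad\E R(\xi U)\le Cd^8\ell^3J^2n/N^2 .
\end{equation}

\emph{Step 4: mixing.} Denote the resulting vectors by $\xi_tU_t$ for $1\le t\le T$. Conditionally on $\F_2$, let $G$ be a centered Gaussian vector with covariance
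\[
2\Gamma-\frac1T\sum_{t=1}^T\E_2U_t^{\otimes2},
\]
which lies between $\Gamma$ and $2\Gamma$. If $\theta$ is $\F_1$-measurable with $|\theta|\le1$, then
\[
0\le\langle\theta,\Gamma\theta\rangle\le1+\E_2[\langle\theta,u_3\rangle\langle\theta,u_4\rangle],
\]
and the right side has $L^{2\ell}$-norm at most $145\ell$. Hence $[G]_1\le50\ell$. Also $\E|G|^2\le Cn$ by \eqref{EQ:proj}. Using $k_i\ge K$ and Lemma~\ref{LEM:quartic}, we see that $G$ satisfies both bounds in \eqref{EQ:piece}.

By an independent choice, let $X$ equal $G$ with probability $1/2$, and each $\xi_tU_t$ with probability $1/(2T)$. Then (P1) holds by construction, and (P3) follows from \eqref{EQ:piece}. Moreover,
\[
\|\zeta\|_{4\ell}\le(n+1)^{1/(4\ell)}\,CJ\ell^{3/2}/\sqrt K\le C/(d\sqrt{C_0}).
\]
This gives (P2) for a large enough absolute constant $C_0$.
\end{proof}

\section{Analysis of the rounding}\label{SEC:analysis}
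\subsection{Proof of Proposition~\ref{PROP:round}}
Let $N,\ell,K$ be as in Section~\ref{SEC:construct}, with $C_0$ now fixed, and put $\eta=d^{20}n(\log M)^5/M^2$. If \eqref{EQ:Nlarge} fails, then $108d^4/M\le Cd^5nK/M^2\le C\eta$, and the claim follows from Lemma~\ref{LEM:polya}(c) with $m=M$. So assume \eqref{EQ:Nlarge}.

The cone $\K_M$ contains all monomials of degree $M+2$, so $1$ is an interior point of it. By separation, it suffices to prove that $L(f)\ge-C\eta$ for every $L$ as in Section~\ref{SEC:construct}. Put $g(h)=f(a+Wh)$ for $h\in\R^\Lambda$, and let $g_3$ be the Taylor polynomial of $g$ of degree three at $0$. Note that
\[
g(u)=f(\Pi_SY_2+\Pi_\Lambda x).
\]

\emph{Step 1: the coordinates in $S$.} By \eqref{EQ:tower}, $\E_1L_2(g(u))=L_1(B_{N,S}f)$. By Lemma~\ref{LEM:bernstein}, the polynomial
\[
p=f-B_{N,S}f+\frac{54d^4}{N}\sum_{i\in S}x_i
\]
satisfies $0\le p\le108d^4/N$ on $\Delta$. Thus $L_1(p)\ge-Cd^8/N^2$ by \eqref{EQ:firstorder}. Furthermore,
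\[
\E L_1\Big(\sum_{i\in S}x_i\Big)=\E|\Pi_SY_2|_1\le\frac{3(n+1)K}{2N}+\Prob(\Omega^c).
\]
Since $L(f)=\E L_1(f)$, we get $L(f)\ge\E L_2(g(u))-C\eta$. We always have $|L_2(g(u))|\le2^{d+1}$ by \eqref{EQ:firstorder}. In view of \eqref{EQ:goodprob}, we conclude that
\begin{equation}\label{EQ:step1}
L(f)\ge\E[1_{\good}\,L_2(g(u))]-C\eta .
\end{equation}

\emph{Step 2: the remainder under $L_2$.} Consider the following polynomial in $x$, whose coefficients depend on all six batches:
\[
\tilde p=\int_0^1\frac{(1-t)^3}{6}\,D^4f(a+tWu)[Wu_3,Wu_4,Wu_5,Wu_6]\,dt .
\]
When batches $3$ to $6$ are resampled from $x$, the vectors $u_3,\dots,u_6$ are independent with mean $u$. Taylor's formula therefore gives $\E_x\tilde p=g(u)-g_3(u)$. By \eqref{EQ:tower},
\[
L_2(g(u)-g_3(u))=\E_2L_6(\tilde p).
\]
For $x\in\Delta$, the point $a+tWu=\Pi_SY_2+\Pi_\Lambda((1-t)\E_2Y_3+tx)$ is nonnegative. On $\good$, its $\ell_1$-norm is at most $1+1/d$ by \eqref{EQ:base}. Hence $|L_6(\tilde p)|\le2\|\tilde p\|_\Delta\le R(u_3,\dots,u_6)$ on $\good$. Lemmas~\ref{LEM:conc} and~\ref{LEM:quartic} now yield
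\begin{equation}\label{EQ:step2}
\E[1_{\good}\,L_2(g(u))]\ge\E[1_{\good}\,L_2(g_3(u))]-C\eta .
\end{equation}

\emph{Step 3: passing to $X$.} Let $X$ be as in Lemma~\ref{LEM:match}. By (P1) and \eqref{EQ:markov}, we have on $\good$ that
\begin{equation}\label{EQ:step3}
\E_2g_3(X)-L_2(g_3(u))=\frac{K}{2N^2}\sum_{i\in\Lambda}\partial_i^2f(a)\le C\eta .
\end{equation}
Note that $|(WX)_i|\le\zeta k_i/N$, and so $|WX|_1\le\zeta$. Suppose that $\good$ holds and $\zeta\le1/(4d)$. By \eqref{EQ:base}, the segment from $a$ to $a+WX$ then consists of nonnegative vectors of $\ell_1$-norm at most $1+1/d$. Hence $g(X)\ge0$, and Taylor's formula gives $g_3(X)\ge-R(X)$.

By (P2), the event $\zeta>1/(4d)$ has probability at most $e^{-4\ell}$. On $\good$ we always have $|g_3(X)|\le Cd^6(1+\zeta)^3$, by \eqref{EQ:markov}. Using the Cauchy-Schwarz inequality, (P2) and (P3), we find that
\[
\E[1_{\good}\,g_3(X)]\ge-\E R(X)-Cd^6e^{-2\ell}\ge-C\eta .
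\]
Together with \eqref{EQ:step1}, \eqref{EQ:step2} and \eqref{EQ:step3}, this proves $L(f)\ge-C\eta$. \qed

\subsection{Proof of Theorem~\ref{THM:upper}}
We may assume that $f_{\min}=0$ and $f_{\max}\le1$. Monomials of degree $2r$ lie in $\T_{2r}$, so Lemma~\ref{LEM:polya}(c) with $m=2r$ gives the first bound. If $r\le2000\,n\log r$, the first bound implies the second.

Otherwise, let $M=\lfloor r^2/(1000\,n\log r)\rfloor$. Then $2r\le M\le r^2$, and Proposition~\ref{PROP:round} gives $f+\epsilon\in\K_M$ for some
\[
0<\epsilon\le Cd^{20}n^3(\log r)^7/r^4 .
\]
If $\epsilon>1$, the first bound again suffices. If $\epsilon\le1$, Proposition~\ref{PROP:reduce} applies to $f+\epsilon$. Since
\[
M^{16n}e^{-r^2/(16M)}\le r^{32n}\,r^{-62n}\le r^{-4},
\]
we conclude that $f+\epsilon+r^{-4}\in\T_{2r}$. \qed

\section{Worst-case examples}\label{SEC:lower}
We return to the coordinates $x_1,\dots,x_n$, in which the origin is a vertex of $\Delta^n$. Our examples are quadratic forms $f$ in these variables that satisfy
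\begin{equation}\label{EQ:copos}
0\le f(x)\le|x|_1^2\qquad(x\in\R^n,\ x\ge0).
\end{equation}
They have $f_{\min}=0$ and $f_{\max}\le1$. It thus suffices to bound from below every $\epsilon\ge0$ for which $f+\epsilon\in\T_{2r}$.

\subsection{Certificates near a vertex}
\begin{lemma}\label{LEM:taylor}
Let $f$ satisfy \eqref{EQ:copos}, and suppose that $f+\epsilon\in\T_{2r}$, where $0\le\epsilon\le\rho^4$ and $0<\rho\le1/2$. Then there are vector-valued forms $V_j$ of degree $j$ on $\R^n$ such that
\[
f(u^2)+\epsilon=\Big|\sum_{j\ge0}V_j(u)\Big|^2\quad(|u|<\rho),\qquad|V_j(u)|\le9\rho^2e^{4r\rho}\,(|u|/\rho)^j\quad(u\in\R^n).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{LEM:lift}, we have $f(z_1^2,\dots,z_n^2)+\epsilon=|V(z)|^2$ on $\Sph^n$ for a vector $V$ of polynomials of degree at most $2r$. Let $V_j$ be the homogeneous Taylor terms of $V(u,\sqrt{1-|u|^2})$ at $u=0$.

For real unit vectors $\omega$ and $\omega'$, let $\varphi(\theta)=\langle\omega',V(\omega\sin\theta,\cos\theta)\rangle$. This is a real trigonometric polynomial of degree at most $2r$, and $|\varphi(\theta)|\le\theta^2+\rho^2$ for real $\theta$. The function $\varphi(\theta)e^{2ir\theta}/(\theta+i\rho)^2$ is holomorphic on the closed upper half-plane and tends to zero at infinity there. By the maximum principle, its modulus is at most $1$. Using conjugation for the lower half-plane, we get
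\[
|\varphi(\theta)|\le(|\theta|+\rho)^2e^{2r|\theta|}\qquad(\theta\in\mathbb C).
\]
We have $|\arcsin t|\le2|t|$ for complex $|t|\le1/2$. Cauchy's estimate for $\varphi(\arcsin t)=\sum_j\langle\omega',V_j(\omega)\rangle t^j$ on the circle $|t|=\rho$ gives the claim.
\end{proof}

\subsection{A hard instance}
We use the following form of the 3XOR gap.

\begin{theorem}[Grigoriev \cite{Gri}, Schoenebeck \cite{Sch}; see {\cite[Proposition~3.18]{HNW}}]\label{THM:xor}
There are positive integers $\gamma,\nu_0$ such that for every $\nu\ge\nu_0$ there exist an integer $k\ge\max\{4,\nu/\gamma\}$ and a system of $1\le m\le\gamma\nu$ equations $s_is_js_l=\pm1$ in $s\in\{\pm1\}^\nu$ with the following properties.
\begin{enumerate}
\item[(a)] No $s$ satisfies more than $3m/4$ of the equations.
\item[(b)] There is a linear functional $\tilde\E$ on the functions of degree at most $6k$ on $\{\pm1\}^\nu$ such that $\tilde\E1=1$, $\tilde\E g^2\ge0$ whenever $\deg g\le3k$, and $\tilde\E$ gives the left side of every equation its prescribed value.
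\end{enumerate}
\end{theorem}

By the Cauchy-Schwarz inequality, $|\tilde\E\chi|\le1$ for every monomial $\chi$ of degree at most $6k$. Parseval's identity then gives
\begin{equation}\label{EQ:pseudonorm}
|\tilde\E h|\le2^{\nu/2}\max_s|h(s)|\qquad(\deg h\le6k).
\end{equation}

As in \cite{FGLSS}, form a graph whose $4m$ vertices are the pairs of an equation and a satisfying assignment of its three variables. Two vertices are adjacent if their assignments conflict. By (a), the stability number is at most $3m/4$. Let $A$ be the adjacency matrix. By the Motzkin-Straus theorem \cite{MS}, the form
\begin{equation}\label{EQ:hard}
f(x)=x^\top(A+\mathrm{Id})x-\frac4{3m}\Big(\sum_{i=1}^{4m}x_i\Big)^2
\end{equation}
satisfies \eqref{EQ:copos}. We regard it as a form in $n\ge4m$ variables.

Let $y(s)\in\{0,1\}^n$ indicate the vertices that agree with $s$. Its entries have degree at most $3$, and its support is a stable set. The sum $\Sigma=\sum_iy_i$ counts the satisfied equations, so $\tilde\E\Sigma=m$ and $\tilde\E\Sigma^2\ge m^2$. Consequently,
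\begin{equation}\label{EQ:gap}
\tilde\E f(y)=\tilde\E\Big[\Sigma-\frac4{3m}\Sigma^2\Big]\le-\frac m3 .
\end{equation}

\subsection{Proof of Theorem~\ref{THM:lower}}
Suppose first that $n\ge4\gamma\nu_0$. Take
\[
\nu=\min\big\{\lfloor n/(4\gamma)\rfloor,\ \max\{r,\nu_0\}\big\},
\]
which is within absolute constant factors of $\min\{n,r\}$. Let $f$ be the form \eqref{EQ:hard}, and let $\rho=\min\{k/r,1/2\}$. Since $k\ge4$, $\nu\le\gamma k$ and $m\le\gamma^2k$, there is an absolute constant $0<\delta\le1/2$ for which $\tau:=18e^{4k}\delta^{k+1}$ satisfies
\begin{equation}\label{EQ:delta}
4\cdot2^{\nu/2}\,\tau\le\delta^4/(6m).
\end{equation}
Let $f+\epsilon\in\T_{2r}$. We claim that $\epsilon\ge\delta^4\rho^4/(6m)$. The right side is at least $c\min\{n,r\}^3/r^4$, which is the required bound.

We may assume that $\epsilon\le\rho^4$. Apply Lemma~\ref{LEM:taylor} at the points $u=\delta\rho\,y(s)/\sqrt m$, which satisfy $|u|\le\delta\rho$. The vector $Q=\sum_{j\le k}V_j(u)$ has degree at most $3k$ in $s$. It differs from the full series by at most $\tau\rho^2$, and the full series has norm at most $\sqrt2\rho^2$. As $\tau\le1$, the function
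\[
h=f(u^2)+\epsilon-|Q|^2
\]
satisfies $|h|\le4\tau\rho^4$. It has degree at most $6k$, and $f(u^2)=\delta^4\rho^4f(y)/m^2$. Using $\tilde\E|Q|^2\ge0$ together with \eqref{EQ:pseudonorm}, \eqref{EQ:gap} and \eqref{EQ:delta}, we obtain
\[
\epsilon\ge-\tilde\E f(u^2)-|\tilde\E h|\ge\frac{\delta^4\rho^4}{3m}-\frac{\delta^4\rho^4}{6m},
\]
as claimed.

For $5\le n<4\gamma\nu_0$, it suffices to prove a bound $c/r^4$. As in \cite{BGH}, the obstruction is a quartic form that is not a sum of squares. The Horn form
\[
f=(x_1+\dots+x_5)^2-4(x_1x_2+x_2x_3+x_3x_4+x_4x_5+x_5x_1)
\]
satisfies \eqref{EQ:copos}, and $f(u^2)$ is not a sum of squares \cite[Chapter~5]{Par}. Let $\rho=1/(2r)$, and suppose that $f+t^4\rho^4\in\T_{2r}$ with $0\le t\le1$. Lemma~\ref{LEM:taylor} gives $|V_j(u)|\le C\rho^{2-j}$ for $|u|=1$. Comparing the terms of degree $0$ and $2$ gives $|V_0|=t^2\rho^2$ and $|V_1|^2=-2\langle V_0,V_2\rangle\le Ct^2\rho^2$. The terms of degree $4$ then give
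\[
\big|f(u^2)-|V_2(u)|^2\big|=2\,\big|\langle V_1,V_3\rangle+\langle V_0,V_4\rangle\big|\le Ct\qquad(|u|=1).
\]
The cone of sums of squares of quadratic forms is closed, so $t$ is bounded below by a positive constant. \qed

\section{Concluding remarks}
\subsection*{Summary}
For fixed degree, the worst-case relative error of the Schm\"udgen-type hierarchy on $\Delta^n$ is of exact order $1/r$ for $r=O(n)$. Beyond that range it is $n^3/r^4$, up to a factor $O(\log^7r)$.

\subsection*{Logarithms and the degree}
We have not optimized the exponents of $d$ and $\log r$. We do not know whether the logarithmic factor can be removed while keeping the factor $n^3$.

\subsection*{Other sets and certificates}
Lemma~\ref{LEM:quartic} relies on a Hilbert-Schmidt bound that is particular to the simplex, and we make no claim about the unit ball, which is also treated in \cite{Slot}. Our certificates use products of many constraints. Theorem~\ref{THM:lower} applies to the weaker Putinar-type hierarchy as well, but we leave open whether Theorem~\ref{THM:upper} does.

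\appendix
\section{Lowering the degree of a certificate}\label{APP:reduce}
We prove Proposition~\ref{PROP:reduce}. All $L^q$-norms in this appendix refer to the uniform probability measure on $\Sph^n$.

\begin{lemma}\label{LEM:small}
Let $D$ be the dimension of the space of polynomials of degree at most $2r$ on $\Sph^n$, and let $h$ belong to this space. Then $h+D\|h\|_1$ is a sum of squares of elements of this space.
\end{lemma}
\begin{proof}
Assume $h\ne0$, and extend $\psi_1=h/\|h\|_2$ to an orthonormal basis $\psi_1,\dots,\psi_D$. The diagonal $\sum_j\psi_j^2$ of the Christoffel-Darboux kernel is invariant under rotations, so it equals $D$. Hence
\[
2\sqrt D\,(\sqrt D+\psi_1)=(\sqrt D+\psi_1)^2+\sum_{j\ge2}\psi_j^2,
\]
and $h+\sqrt D\|h\|_2$ is a sum of squares. Finally, $\|h\|_2^2\le\|h\|_1\|h\|_\infty\le\sqrt D\|h\|_1\|h\|_2$, so $\sqrt D\|h\|_2\le D\|h\|_1$.
\end{proof}

\begin{lemma}\label{LEM:monomial}
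For $|\alpha|=M$, let $\varphi_\alpha=\binom M\alpha^{1/2}z^\alpha$. Let $\tilde\varphi_\alpha$ be its orthogonal projection onto the polynomials of degree at most $k$ on $\Sph^n$. Then
\[
\|\varphi_\alpha^2-\tilde\varphi_\alpha^2\|_1\le3e^{-k^2/(4M)} .
\]
\end{lemma}
\begin{proof}
We use the approximation of Newman and Rivlin \cite{NR}, in the form given in \cite{SV}. If $Z$ is a sum of $M$ independent uniform signs, then $t^M=\E\,T_{|Z|}(t)$, where the $T_j$ are the Chebyshev polynomials. Dropping the terms with $|Z|>k$ gives a polynomial of degree at most $k$ that is within $2e^{-k^2/(2M)}$ of $t^M$ on $[-1,1]$.

Let $\psi$ have $\|\psi\|_2=1$ and be orthogonal to all polynomials of degree at most $k$. Since $\sum_\alpha\varphi_\alpha(z)\varphi_\alpha(z')=\langle z,z'\rangle^M$, we have
\[
\sum_\alpha\Big(\int\varphi_\alpha\psi\Big)^2=\iint\langle z,z'\rangle^M\psi(z)\psi(z')\le2e^{-k^2/(2M)}.
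\]
Thus $\|\varphi_\alpha-\tilde\varphi_\alpha\|_2\le\sqrt2\,e^{-k^2/(4M)}$. The claim follows, because $\|\varphi_\alpha+\tilde\varphi_\alpha\|_2\le2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PROP:reduce}]
Write $p$ as in \eqref{EQ:cone}. We first bound the $\sigma_\alpha$. The multinomial distribution with $M$ trials and probabilities $\alpha/M$ has at most $(M+1)^n$ outcomes, and $\alpha$ is a most likely one. So for $y\in\Delta$ and $0\le t\le1/M$, the point $x=(1-t)\alpha/M+ty$ satisfies
\[
\binom M\alpha x^\alpha\ge(1-t)^M(M+1)^{-n}\ge\tfrac14(M+1)^{-n}.
\]
All terms of \eqref{EQ:cone} are nonnegative on $\Delta$ and $p\le2$. Hence $0\le\sigma_\alpha(x)\le8(M+1)^n$ at these points. A quadratic in $t$ that is bounded in modulus by $1$ on $[0,1/M]$ is at most $T_2(2M-1)\le8M^2$ at $t=1$. It follows that $\|\sigma_\alpha\|_\Delta\le64(M+1)^{n+2}$.

Apply Lemma~\ref{LEM:monomial} with $k=r-2\ge r/2$. On $\Sph^n$ we have
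\[
p(z^2)=\sum_\alpha\tilde\varphi_\alpha^2\,\sigma_\alpha(z^2)+h,\qquad h=\sum_\alpha(\varphi_\alpha^2-\tilde\varphi_\alpha^2)\,\sigma_\alpha(z^2).
\]
Each $\sigma_\alpha(z^2)$ is a sum of squares of quadratics, so the first sum is a sum of squares of polynomials of degree at most $r$. Since $\deg p\le r$, the function $h$ agrees on $\Sph^n$ with a polynomial of degree at most $2r$. Using $D\le(2r+1)^{n+1}$ and $4\le r\le M$, we get
\[
D\|h\|_1\le192\,(2r+1)^{n+1}(M+1)^{2n+2}e^{-r^2/(16M)}\le M^{16n}e^{-r^2/(16M)}.
\]
Lemmas~\ref{LEM:small} and~\ref{LEM:lift} finish the proof.
\end{proof}

\end{document}
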